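# On Calmness Qualification Conditions in the Calculus of Microsupports and Higher Normal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The limiting normal cone describes local minima. It is the degree zero part of the Kashiwara–Schapira microsupport, which describes critical points of every index. We show that metric qualification conditions, known in degree zero, have a counterpart in all degrees and for all bounded complexes of sheaves of vector spaces on Euclidean spaces. The condition we introduce is a cohomological form of calmness that compares concentric balls of proportional radii. It is necessary and sufficient for exact penalization of local Morse groups, and it follows from a criterion of outer coderivative type. It yields the microsupport estimates for restrictions, $C^1$ inverse images and tensor products, with bounded multipliers. The standard non-characteristic condition is equivalent to its uniform version. For closed sets, ordinary metric subregularity yields the same rules if the solution set is linearly acyclic, and may fail to do so otherwise. For the class of sheaves constructible with respect to a finite polyhedral complex, we find a necessary and sufficient condition for the inverse image rule with bounded multipliers.

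**Keywords** Qualification conditions · Calmness · Metric subregularity · Microsupport · Exact penalization

**Mathematics Subject Classifications** 49J52 · 49J53 · 35A27 · 58E05

## 1 Introduction

Two theories estimate the normals to an intersection by sums of normals to the intersecting sets. One is the calculus of limiting normal cones [11, 13]. The other is the microlocal theory of sheaves [9]. The first detects local minima, while the second also detects saddle points. In both, the standard hypothesis excludes opposite nonzero normals. It is called the Mordukhovich–Rockafellar qualification condition in the first theory and the non-characteristic condition in the second.

In variational analysis this hypothesis can be replaced by an estimate for distances, as shown by Ioffe, Jourani, Penot and Thibault (see [4, 6]). Ioffe and Outrata [3] organized these results around calmness. They showed that calmness implies the calculus rules, that it follows from a condition on an outer coderivative, and that the standard hypotheses correspond to metric regularity.

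For sheaves the usual alternative to the non-characteristic condition is a weaker conclusion. The sum of the microsupports is replaced by a larger set $\widehat{+}$, which allows unbounded multipliers [9, Corollaries 6.4.4, 6.4.5]; see [14] for a recent account. This may lose all information. For the planar sets $\{v\ge -u^2\}$ and $\{v\le 0\}$ it gives the whole plane at the origin, whereas our results give the vertical line.

The aim of this paper is to carry out the program of [3] for critical points of every index. The hypothesis of [3] cannot simply be kept. Example 3.8 exhibits a metrically regular system in the plane with a saddle point that has no Lagrange multiplier. The condition we use instead is the following.

Let $X=\mathbb R^n\times\mathbb R^m$, and identify $L=\mathbb R^n\times\{0\}$ with $\mathbb R^n$. Fix a field $\mathbf k$. Let $F$ belong to $D^b(X)$, the bounded derived category of sheaves of $\mathbf k$-vector spaces, and let $q\in\mathbb Z\cup\{\infty\}$. We write $F_Z$ for the restriction of $F$ to $Z$ extended by zero, and $B(z,t)$ for an open ball.

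**Definition** $F$ is *$q$-calm along $L$* at $\bar x\in L$ if there are $\gamma\ge1$ and $\delta>0$ such that the restriction maps
$$H^j\big(B(x,\gamma t);F_{X\setminus L}\big)\longrightarrow H^j\big(B(x,t);F_{X\setminus L}\big),\qquad j\le q, \tag{1.1}$$
vanish whenever $x\in L$ and $0<\gamma t<|x-\bar x|<\delta$.

The property passes to nearby points of $L$ with the same $\gamma$. For the constant sheaf $\mathbf k_G$ on a closed set $G$, the groups in (1.1) are the Čech cohomology groups of the pairs $(G\cap B,\,G\cap L\cap B)$.

We prove the following.

- Calmness is equivalent to exact penalization of Morse groups, and it follows from an outer criterion (Theorem 2.1).
- It implies the calculus rules, with bounded multipliers (Theorem 3.1 and Proposition 3.4). No constructibility is assumed.
- The non-characteristic condition holds if and only if (1.1) vanishes uniformly along all nearby translates of $L$ (Theorem 3.3).
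- For a finite polyhedral complex, the inverse image rule with bounded multipliers holds for all constructible sheaves if and only if the constraint system of each cell is subregular (Theorem 3.5).
- For closed sets, ordinary subregularity suffices in degree $q$ if the solution set is linearly acyclic below degree $q$ (Theorem 3.6). For $q=0$ this proviso is empty, and we recover the intersection rule and the smooth constraint rule of [3].

Several earlier works are close to ours. The filtration of the microsupport by degree is due to Kashiwara, Monteiro Fernandes and Schapira [8]. Vichery [15] used microsupports to define a subdifferential. Metric aspects of microsupports appear in Jubin's characterization of Lipschitz maps [7] and in the work on interleaving distances [10, 12]. The passage from exact penalties to multipliers is classical in degree zero [2].

We now fix the notation. Points of $X$ are written $z=(x,y)$ and covectors $(\xi,\eta)$. For open sets $U'\subset U$ we put $H^j(U,U';F)=H^j_{U\setminus U'}(U;F)$. The *Morse groups* of a function $\psi$, continuous near $z$, are
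$$M^j(F,\psi,z)=\varinjlim_{V\ni z}H^j\big(V,\,V\cap[\psi<\psi(z)];F\big).$$
The *truncated microsupport* $SS_q(F)$ is the closure of the set of pairs $(z,\nabla\psi(z))$ such that $\psi$ is $C^1$ and $M^j(F,\psi,z)\ne0$ for some $j\le q$. It is conic and invariant under $C^1$ changes of variables, and $SS_\infty(F)$ is the microsupport $SS(F)$. For a given $F$, all groups considered below vanish outside a fixed finite range of degrees. Hence $q=\infty$ can always be replaced by a large integer.

For a closed set $C$ we define the *higher normal cones*
$$N_q(C,z)=-SS_q(\mathbf k_C)_z .$$
We have $M^0(\mathbf k_C,\psi,z)\neq0$ exactly when $z\in C$ is a local minimizer of $\psi$ on $C$. So $N_0(C,z)$ is the limiting normal cone $N(C,z)$, by [13, Theorem 6.11].

Besides excision and the standard exact sequences, we use three known facts.

**(A)** Let $\pi$ be continuous and proper on the support of $F$. If $M^j(R\pi_*F,\theta,w)\ne0$, then $M^i(F,\theta\circ\pi,z)\neq0$ for some $z\in\pi^{-1}(w)$ and some $i\le j$. This follows from proper base change.

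**(B)** $SS_q(F_1\boxtimes F_2)\subset\bigcup_{q_1+q_2=q}SS_{q_1}(F_1)\times SS_{q_2}(F_2)$. For $q=\infty$ this is [9, Proposition 5.4.1]. The general case follows because a covector lies outside $SS_q(F)$ exactly when $F$ is microlocally isomorphic there to a complex concentrated in degrees $>q$ [8].

**(C)** $N_\infty(\sigma,z)=N(\sigma,z)$ for a convex polyhedron $\sigma$ [9, Proposition 5.3.1].

## 2 Cohomological Calmness and a Criterion for It

Throughout this section $F'=F_{X\setminus L}$. For a function $h$ on $L$ and $\lambda\ge1$, put $\psi_\lambda(x,y)=h(x)+\lambda|y|$. There are natural maps
$$M^j(F,\psi_1,\bar x)\longrightarrow M^j(F,\psi_\lambda,\bar x)\longrightarrow M^j(F|_L,h,\bar x). \tag{2.1}$$
We call $\lambda$ *$q$-exact* for $h$ if

- the second map is onto for $j\le q$, and
- the first map and the composite have the same kernel for $j\le q+1$.

In words, every Morse class of the constrained problem comes from the penalized problem, and the spurious classes of $\psi_1$ disappear when the penalty parameter reaches $\lambda$.

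**Theorem 2.1** *Let $F\in D^b(X)$ and $\bar x\in L$. Consider the following properties.*

(a) *$F$ is $q$-calm along $L$ at $\bar x$.*

(b) *Some $\lambda$ is $q$-exact for all 1-Lipschitz functions $h$.*

(c) *Every 1-Lipschitz function $h$ admits a $q$-exact $\lambda$.*

(d) *There is a $\kappa\ge1$ such that, for $(x,y)$ near $\bar x$,*
$$(x,y;\xi,\eta)\in SS_q(F),\quad y\ne0,\quad \eta\in\mathbb R_+y\quad\Longrightarrow\quad|\eta|\le\kappa|\xi| . \tag{2.2}$$

*Then* (d) ⇒ (a) ⇔ (b) ⇔ (c). *If $F$ is concentrated in degrees $\ge a$ and $a\le q<\infty$, one can take $\lambda=2(7\gamma)^{q-a+1}$ in* (b).

The proof needs a propagation lemma. It is a truncated form of [9, Proposition 5.2.1], and the idea of arguing in the lowest nonvanishing degree comes from [8].

Let $\Gamma\ne\{0\}$ be a closed convex cone whose polar $\Gamma^\circ=\{\zeta:\langle\zeta,g\rangle\le0\ \forall g\in\Gamma\}$ has nonempty interior. An open set $U$ is *$\Gamma$-open* if $U+\Gamma\subset U$.

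Suppose that $U$ is $\Gamma$-open, that $z\notin U$, and that $z+g\in U$ for all small $g\in\Gamma\setminus\{0\}$. Put $U^\varepsilon=U\cup(B(z,\varepsilon)+\Gamma)$. For each $r>0$ the compact set $\{z+g:g\in\Gamma,\ |g|=r\}$ lies in $U$. Hence $U^\varepsilon\setminus U\subset B(z,r+\varepsilon)$ for small $\varepsilon$, and excision gives
$$\varinjlim_{\varepsilon\downarrow0}H^j(U^\varepsilon,U;F)=\varinjlim_{V\ni z}H^j(V,V\cap U;F). \tag{2.3}$$

**Lemma 2.2** *Let $O$ be open, and assume that $SS_q(F)$ does not meet $O\times\operatorname{int}\Gamma^\circ$. Let $U_0\subset U_1$ be $\Gamma$-open sets such that $U_1\setminus U_0$ is a bounded subset of $O$. Then $H^j(U_1,U_0;F)=0$ for $j\le q$.*

*Proof* The claim is trivial in low degrees. Assume it in degree $j-1$ for all such pairs, and let $u\in H^j(U_1,U_0;F)$.

Consider the $\Gamma$-open sets $V$ between $U_0$ and $U_1$ for which $u$ vanishes in $H^j(V,U_0;F)$. By the induction hypothesis, the Mayer–Vietoris and Milnor sequences show that this family is closed under finite unions and countable increasing unions. So it has a largest member $U$. Lift $u$ to $\tilde u\in H^j(U_1,U;F)$, and suppose that there is a point $z_1\in U_1\setminus U$.

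Choose $\rho>0$ with $T=\{d(\cdot,z_1+\Gamma)\le\rho\}\subset U_1$. The set $T\setminus U$ is compact. Minimize over it the function
$$\theta=\langle\zeta,\cdot\rangle+d^2(\cdot,z_1+\Gamma),\qquad \zeta\in\operatorname{int}\Gamma^\circ .$$
If $|\zeta|$ is small, a minimizer $z$ lies in the interior of $T$. The gradient of $\theta$ is Lipschitz and takes values in $\zeta+\Gamma^\circ\subset\operatorname{int}\Gamma^\circ$. Therefore $U$ contains a ball $B(c,R)$ with $|z-c|=R$ and $z-c\in\operatorname{int}\Gamma^\circ$.

Put $W=B(c,R)+\Gamma=[d(\cdot,c+\Gamma)<R]$, which is a subset of $U$. The function $d(\cdot,c+\Gamma)$ is $C^1$ near $z$, with value $R$ and gradient $(z-c)/R$ at $z$. By assumption its Morse group of degree $j$ at $z$ is zero. By (2.3), $\tilde u$ vanishes in $H^j(W^\varepsilon,W;F)$ for some $\varepsilon$ so small that $W^\varepsilon\subset U_1$ and $W^\varepsilon\setminus W$ is a bounded subset of $O$.

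The induction hypothesis gives $H^{j-1}(W^\varepsilon\cap U,W;F)=0$. Hence $\tilde u$ already vanishes in
$$H^j(W^\varepsilon,W^\varepsilon\cap U;F)=H^j(U\cup W^\varepsilon,U;F).$$
Since $z\in W^\varepsilon\setminus U$, this contradicts the maximality of $U$. Thus $U=U_1$ and $u=0$. □

**Proposition 2.3** *Let $x_0\in L$ and $\kappa\geq 1$. If* (2.2) *holds in $B(x_0,2\kappa t)$, then the maps* (1.1) *vanish for $x=x_0$ and $\gamma=2\kappa$.*

*Proof* Let $\pi(x,y)=(x,|y|)$ and $E=R\pi_*F'$. Write $(x,s)$ for points of $\mathbb R^{n+1}$. The stalks of $E$ vanish for $s\le0$. Put
$$O=B((x_0,0),2\kappa t),\qquad \Gamma=\{\kappa s\le-|x|\},$$
so that $\operatorname{int}\Gamma^\circ=\{(\xi,\tau):\tau>\kappa|\xi|\}$.

We show by induction on $j\le q$ that $SS_j(E)$ does not meet $O\times\operatorname{int}\Gamma^\circ$. Let $z=(x,s)\in O$, and let $\theta$ be $C^1$ with $\nabla\theta(z)=(\xi,\tau)\in\operatorname{int}\Gamma^\circ$. We must check that $M^j(E,\theta,z)=0$.

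This is clear for $s<0$. For $s>0$, a nonzero group would give by (A) a point $(x,y;\xi,\tau y/|y|)\in SS_j(F)$ with $|y|=s$, contrary to (2.2).

Let $s=0$. Since $E_z=0$,
$$M^j(E,\theta,z)=\varinjlim_{V\ni z}H^{j-1}\big(V\cap[\theta<\theta(z)];E\big).$$
The cohomology of $E$ on an open set depends only on the trace of that set on $\{s\ge0\}$. The traces of the sets $B(z,\varepsilon)+\Gamma$ form a neighborhood basis of $z$ in this half-space. So the limit can be computed on the sets
$$U_\varepsilon=\{s<0\}\cup\big((B(z,\varepsilon)+\Gamma)\cap[\theta<\theta(z)]\big).$$
They are $\Gamma$-open for small $\varepsilon$, because $\nabla\theta\in\Gamma^\circ$ near $z$. By the induction hypothesis and Lemma 2.2,
$$H^{j-1}(U_\varepsilon;E)=H^{j-1}(U_\varepsilon,\{s<0\};E)=0.$$
This completes the induction.

Now apply Lemma 2.2 to $U_0=\{s<0\}$ and $U_1=U_0\cup\{s+|x-x_0|/\kappa<2t\}$. We obtain $H^j(D;F')=0$ for $j\le q$, where $D=\{|y|+|x-x_0|/\kappa<2t\}$. It remains to note that $B(x_0,t)\subset D\subset B(x_0,2\kappa t)$. □

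*Proof of Theorem 2.1* Proposition 2.3 gives (d) ⇒ (a), and (b) ⇒ (c) is obvious.

Normalize $h(\bar x)=0$ and omit $\bar x$ from the notation. The triangle $F'\to F\to F_L$ gives exact sequences
$$M^j(F',\psi_\lambda)\to M^j(F,\psi_\lambda)\to M^j(F|_L,h)\to M^{j+1}(F',\psi_\lambda)\to M^{j+1}(F,\psi_\lambda),$$
which are compatible with increasing $\lambda$. The middle term does not depend on $\lambda$. A diagram chase therefore shows that $\lambda$ is $q$-exact if and only if the maps $M^{j+1}(F',\psi_1)\to M^{j+1}(F',\psi_\lambda)$ vanish for $j\le q$. As $F'_{\bar x}=0$, these are the maps
$$\varinjlim_{V\ni\bar x}H^j\big(V\cap[\psi_1<0];F'\big)\longrightarrow\varinjlim_{V\ni\bar x}H^j\big(V\cap[\psi_\lambda<0];F'\big). \tag{2.4}$$

(a) ⇒ (b). We use the classical device of repeatedly refining a covering (compare [1]). Let $a$ and $\lambda$ be as in the statement. For $0<r<\delta$ put
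$$w(x)=\min\{(-h(x))^+,\ (r-|x-\bar x|)^+\}.$$
This function is 1-Lipschitz, and $w(x)\le|x-\bar x|$. For $0<c\le1/2$ and $w(x)>0$, let $B_x(c)$ be the ball $B(x,cw(x))$ in $X$. Let $U(c)$ be the union of these balls. Then
$$\{|y|<cw(x)\}\subset U(c),\qquad U(1/2)\subset\{|y|<w(x)\}. \tag{2.5}$$

Let $7\gamma c\le1/2$. If $B_x(c)$ meets $B_{x'}(c)$, then $w(x)\le3w(x')$ and $|x-x'|\le4cw(x')$. Hence $B_x(\gamma c)\subset B_{x'}(7\gamma c)$. Every nonempty intersection of the small balls thus satisfies
$$\bigcap_{i=0}^pB_{x_i}(c)\subset B_{x_0}(c)\subset B_{x_0}(\gamma c)\subset\bigcap_{i=0}^pB_{x_i}(7\gamma c).$$
By (a), restriction from the last set to the first is zero in degrees $\le q$.

Consider the spectral sequences of the coverings,
$$E_1^{p,l}=\prod H^l\Big(\bigcap_{i=0}^p B_{x_i}(c);F'\Big)\ \Longrightarrow\ H^{p+l}(U(c);F').$$
Passing from $7\gamma c$ to $c$ induces zero on the rows $l\le q$. So for $j\le q$ the restriction $H^j(U(7\gamma c);F')\to H^j(U(c);F')$ raises the filtration degree by at least one. The filtration has at most $q-a+1$ nonzero steps. Therefore $H^j(U(1/2);F')\to H^j(U(1/\lambda);F')$ is zero.

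By (2.5), restriction from $[\psi_1<0]\cap\{|x-\bar x|+|y|<r\}$ to $[\psi_\lambda<0]\cap\{|x-\bar x|+\lambda|y|<r\}$ is zero in degrees $\le q$. Since $r$ is arbitrarily small, (2.4) vanishes.

(c) ⇒ (a). Suppose that (a) fails. Then there are $j\le q$, points $x_i\to\bar x$ of $L$, and radii with
$$R_i<|x_i-\bar x|/2,\qquad R_i/t_i\to\infty,$$
together with classes $u_i\in H^j(B(x_i,R_i);F')$ that do not vanish on $B(x_i,t_i)$. After passing to a subsequence, the balls $B(x_i,R_i)$ are disjoint.

Put $h(x)=-\sup_i(R_i-|x-x_i|)^+$. Then $[\psi_\lambda<0]$ is the disjoint union of the open sets $\{|x-x_i|+\lambda|y|<R_i\}$. The $u_i$ therefore define a class on $[\psi_1<0]$. For every $\lambda$ and every neighborhood $V$ of $\bar x$, the set $V\cap[\psi_\lambda<0]$ contains $B(x_i,t_i)$ for large $i$. So (2.4) is nonzero for every $\lambda$, and (c) fails. □

**Remark** Let $G$ be the closed graph of a multifunction, let $S=G\cap L$, and let $\bar x\in S$. Suppose that $\mathbf k_G$ is 0-calm at $\bar x$. Apply (1.1) with $t=2|y|$ to the constant function 1. This gives $d(x,S)\le2\gamma|y|$ for $(x,y)\in G$ near $\bar x$, which is metric subregularity. The converse fails for $G=L\cup\{(i^{-1},i^{-2}):i\in\mathbb N\}\subset\mathbb R^2$. Ordinary subregularity is treated in Section 3.3.

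For $q=0$ and $F=\mathbf k_G$, condition (d) is the outer coderivative criterion of [3, Proposition 2.2], except that $y$ is not required to be a point of least norm in its fiber.

## 3 Calmness Qualification Conditions in Microsupport Calculus

We begin with restriction to a subspace, to which the other operations reduce. In each rule, $x$ ranges over a neighborhood of $\bar x$, and the constant $\Lambda$ does not depend on $x$ or $\xi$.

### 3.1 Restrictions

**(R₁) Restriction to $L$.**

*Assumptions:* $F\in D^b(X)$ and $\bar x\in L$.

*Calculus rule:*
$$(x,\xi)\in SS_q(F|_L)\ \Longrightarrow\ (x,0;\xi,\eta)\in SS_q(F)\ \text{ for some }\eta\text{ with }|\eta|\le\Lambda|\xi|. \tag{3.1}$$

*Qualification condition:* $F$ is $q$-calm along $L$ at $\bar x$.

**Theorem 3.1** *The qualification condition in* (R₁) *implies* (3.1).

**Lemma 3.2** *Let $h$ be $C^1$, let $z=(x,0)$ and $\xi=\nabla h(x)$, and let $\psi=h+\lambda|y|$ with $\lambda>0$. If $M^j(F,\psi,z)\ne0$ for some $j\le q$, then $(z;\xi,\eta)\in SS_q(F)$ for some $\eta$ with $|\eta|\le\lambda$.*

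*Proof* The hypothesis implies that $z$ is a limit of points at which $F$ has nonzero stalk cohomology in some degree $\le q$. Constant test functions then give $(z;0,0)\in SS_q(F)$. This settles the case $\xi=0$.

Let $\xi\ne0$, and suppose that $P=\{\xi\}\times\{|\eta|\le\lambda\}$ does not meet $SS_q(F)_z$. Let $P_\rho$ be the closed $\rho$-neighborhood of $P$. Choose $\rho<|\xi|$ and a ball $O$ around $z$ such that $O\times P_\rho$ does not meet $SS_q(F)$ and $|\nabla h-\xi|\le\rho/2$ on $O$.

Let $\Gamma$ be the polar cone of $P_\rho$, so that $\Gamma^\circ=\mathbb R_+P_\rho$. For $g\in\Gamma$ we have $\max_{p\in P}\langle p,g\rangle\le-\rho|g|$. Hence
$$\psi(z'+g)\le\psi(z')-\tfrac\rho2|g|\qquad\text{whenever } z',\,z'+g\in O.$$
The $\Gamma$-open set $U=(O\cap[\psi<\psi(z)])+\Gamma$ therefore coincides with $[\psi<\psi(z)]$ in $O$, and (2.3) applies to it. Lemma 2.2 gives $M^j(F,\psi,z)=0$, a contradiction. □

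*Proof of Theorem 3.1* By Theorem 2.1, a single $\Lambda$ is $q$-exact for all 1-Lipschitz functions at all points $x\in L$ near $\bar x$.

Let $h$ be $C^1$ with $M^j(F|_L,h,x)\ne0$ for some $j\le q$, and let $\ell>|\nabla h(x)|$. Then $h/\ell$ is 1-Lipschitz near $x$. The surjectivity in (2.1) gives $M^j(F,h+\Lambda\ell|y|,x)\neq0$. Lemma 3.2 provides a multiplier $\eta$ with $|\eta|\le\Lambda\ell$.

Now let $\ell\downarrow|\nabla h(x)|$. Since $SS_q(F)$ is closed and the multipliers are bounded, (3.1) extends to all of $SS_q(F|_L)$ near $\bar x$. □

The standard qualification condition for (3.1) is the non-characteristic condition
$$(\bar x,0;\,0,\eta)\in SS_q(F)\ \Longrightarrow\ \eta=0. \tag{3.2}$$
For $q=0$ and $F=\mathbf k_G$, it is the coderivative criterion for metric regularity. It has a metric meaning in every degree.

**Theorem 3.3** *Let $F\in D^b(X)$. Condition* (3.2) *holds if and only if there are $\gamma\ge1$ and $\delta>0$ such that the maps*
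$$H^j\big(B(z,\gamma t);F_{X\setminus(z+L)}\big)\longrightarrow H^j\big(B(z,t);F_{X\setminus(z+L)}\big) \tag{3.3}$$
*vanish for all $j\le q$, all $z\in X$ with $|z-\bar x|<\delta$, and all $0<t<\delta$.*

*Proof* If (3.2) holds, then $|\eta|\le\kappa|\xi|$ on $SS_q(F)$ near $\bar x$, for some $\kappa\ge1$. So Proposition 2.3 applies to all nearby translates of $L$.

Conversely, assume that (3.3) vanishes. We prove (3.2) for $SS_j(F)$ by induction on $j\le q$. For small $j$ this set is empty. Suppose that $|\eta|\le\kappa|\xi|$ on $SS_{j-1}(F)$ near $\bar x$. Fix a unit vector $e\perp L$, and put $H=e^\perp$.

*Step 1: the map (3.3) vanishes in degree $j$ with $H$ in place of $L$.* We may assume that $H\neq L$. For $z$ near $\bar x$, put $L'=z+L$ and $H'=z+H$.

By Theorem 2.1, $F$ is $(j-1)$-calm along $H'$ at all points near $\bar x$. By Theorem 3.1, the covectors of $SS_{j-1}(F|_{H'})$ at these points are projections of covectors of $SS_{j-1}(F)$. They therefore satisfy $|\eta|\le\kappa|\xi|$ as well, and Proposition 2.3 applies to $F|_{H'}$.

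For balls $B$ centered at $z$, consider the exact sequence
$$H^{j-1}(B;F_{H'\setminus L'})\to H^j(B;F_{X\setminus H'})\to H^j(B;F_{X\setminus L'}).$$
Dividing the radius by $\gamma$ kills the right-hand term, and dividing it by $2\kappa$ kills the left-hand term. So dividing it by $2\kappa\gamma$ kills the middle term. From now on we write $\gamma$ for this larger constant.

*Step 2: $(\bar x,e)\notin SS_j(F)$.* Choose $\Gamma$ with $e\in\operatorname{int}\Gamma^\circ$, and a ball $O$ around $\bar x$, such that $O\times\operatorname{int}\Gamma^\circ$ does not meet $SS_{j-1}(F)$. There is a constant $C$ with
$$(B(0,1)+\Gamma)\cap\{\langle e,\cdot\rangle\ge-1\}\subset B(-e,C).$$
Fix $\varepsilon>0$ such that $B(e,2\varepsilon)\subset\Gamma^\circ$ and $2\varepsilon(\gamma C+1)<1$.

Let $z$ be near $\bar x$, and let $\theta$ be $C^1$ with $\theta(z)=0$ and $|\nabla\theta(z)-e|<\varepsilon$. Represent an element of $M^j(F,\theta,z)$ by a class $u\in H^j(W,W\cap[\theta<0];F)$. Here $W$ is a ball around $z$ on which $|\nabla\theta-e|<2\varepsilon$. The $\Gamma$-open set $U=(W\cap[\theta<0])+\Gamma$ coincides with $[\theta<0]$ in $W$.

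For small $s>0$ put
$$z'=z-se,\qquad H^\pm=\{\pm\langle e,\cdot-z'\rangle>0\},\qquad B=B(z',\gamma Cs)\subset W.$$
On $B\setminus H^+$ we have $\theta\le-s+2\varepsilon(\gamma C+1)s<0$. Thus $B\setminus U\subset H^+$. It follows that the image of $u$ in $H^j(B,B\cap H^-;F)$ comes from $H^j(B;F_{H^+})$. The complex $F_{H^+}$ is a direct summand of $F_{X\setminus(z'+H)}$. By Step 1, this image vanishes on $B'=B(z',Cs)$.

Let $V=B(z,s)+\Gamma$. Then $V\setminus H^-\subset B'$. Every point of $V\cap H^-$ is obtained by adding a vector of $\Gamma$ to a point of $V\cap(z'+H)$, and the latter set lies in $U$. Hence $V\cap H^-\subset U$.

By excision, $u$ defines a class in $H^j(V,V\cap U;F)$ whose image in $H^j(V,V\cap H^-;F)$ is zero. Lemma 2.2 gives $H^{j-1}(V\cap U,V\cap H^-;F)=0$, so the class itself is zero. Therefore $M^j(F,\theta,z)=0$. □

In particular, (3.2) is invariant under bi-Lipschitz homeomorphisms of $X$ that permute the translates of $L$.

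### 3.2 Inverse Images and Tensor Products

**(R₂) Inverse image.**

*Assumptions:* $\varphi:\mathbb R^n\to\mathbb R^m$ is $C^1$, and $F\in D^b(\mathbb R^m)$.

*Calculus rule:*
$$\xi\in SS_q(\varphi^{-1}F)_x\ \Longrightarrow\ \xi=\nabla\varphi(x)^T\eta\ \text{ for some }\eta\in SS_q(F)_{\varphi(x)},\ |\eta|\le\Lambda|\xi|. \tag{3.4}$$

*Qualification condition:* the inverse image $F^\varphi$ of $F$ under $(x,y)\mapsto\varphi(x)+y$ is $q$-calm along $L$ at $\bar x$.

**(R₃) Tensor product.**

*Assumptions:* $F_1,F_2\in D^b(\mathbb R^n)$.

*Calculus rule:* every $\xi\in SS_q(F_1\otimes F_2)_x$ can be written as
$$\xi=\xi_1+\xi_2,\qquad \xi_i\in SS_{q_i}(F_i)_x,\quad q_1+q_2=q,\quad|\xi_i|\le\Lambda|\xi|. \tag{3.5}$$

*Qualification condition:* $F_1\boxtimes F_2$ is $q$-calm along the diagonal at $(\bar x,\bar x)$.

**Proposition 3.4** *The qualification conditions in* (R₂) *and* (R₃) *imply* (3.4) *and* (3.5), *respectively.*

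*Proof* We have $F^\varphi|_L=\varphi^{-1}F$. The $C^1$ diffeomorphism $(x,y)\mapsto(x,\varphi(x)+y)$ transforms $F^\varphi$ into $\mathbf k_{\mathbb R^n}\boxtimes F$. By (B),
$$SS_q(F^\varphi)\subset\{(x,y;\nabla\varphi(x)^T\eta,\eta):\ \eta\in SS_q(F)_{\varphi(x)+y}\}. \tag{3.6}$$
So (3.1) gives (3.4). Likewise, $F_1\otimes F_2$ is the restriction of $F_1\boxtimes F_2$ to the diagonal, and (3.1) together with (B) gives (3.5). □

For polyhedral data the condition reduces to ordinary error bounds and cannot be weakened. Let $\Sigma$ be a finite complex of closed convex polyhedra in $\mathbb R^m$. Call $F$ *$\Sigma$-constructible* if it is supported on the union of the cells and its cohomology sheaves are constant, of finite rank, on the relative interior of each cell.

**Theorem 3.5** *Let $\varphi$ be $C^1$. The following are equivalent.*

(a) *For each $\sigma\in\Sigma$ containing $\varphi(\bar x)$, there is a $\kappa$ such that $d(x,\varphi^{-1}(\sigma))\le\kappa\, d(\varphi(x),\sigma)$ near $\bar x$.*

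(b) *$F^\varphi$ is $\infty$-calm at $\bar x$ for every $\Sigma$-constructible $F$.*

(c) *Rule* (3.4) *holds for every $\Sigma$-constructible $F$ and every $q$.*

*Proof* (a) ⇒ (b). The class of $\infty$-calm complexes is closed under shifts. By the long exact sequence it is also closed under cones, the constants $\gamma$ being multiplied. Every $\Sigma$-constructible complex is obtained from the sheaves $\mathbf k_\sigma$ by finitely many such operations. So it suffices to treat $F=\mathbf k_\sigma$ with $\varphi(\bar x)\in\sigma$.

Take a point of $SS(F^\varphi)$ as in (2.2). By (3.6) and (C),
$$\xi=\nabla\varphi(x)^T\eta,\qquad -\eta\in N(\sigma,\varphi(x)+y).$$
By (a) there is an $x'\in\varphi^{-1}(\sigma)$ with $|x'-x|\le\kappa|y|$. Near $\bar x$ we get
$$|\eta||y|=\langle\eta,y\rangle\le\langle\eta,\varphi(x')-\varphi(x)\rangle\le\Big(|\xi|+\frac{|\eta|}{2\kappa}\Big)\kappa|y| .$$
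Thus $|\eta|\le2\kappa|\xi|$, and Theorem 2.1 applies.

(b) ⇒ (c) is Proposition 3.4.

(c) ⇒ (a). This argument is familiar in the theory of subsmooth sets (compare [16]). Take $F=\mathbf k_\sigma$ and $q=0$. Let $x\notin\varphi^{-1}(\sigma)$ be near $\bar x$, and let $x'$ be a nearest point of $\varphi^{-1}(\sigma)$. By (3.4),
$$\frac{x-x'}{|x-x'|}=\nabla\varphi(x')^Tv\quad\text{for some } v\in N(\sigma,\varphi(x')),\ |v|\le\Lambda.$$
Hence
$$|x-x'|\le\langle v,\varphi(x)-\varphi(x')\rangle+\tfrac12|x-x'|\le\Lambda\, d(\varphi(x),\sigma)+\tfrac12|x-x'| .$$
This gives (a) with $\kappa=2\Lambda$. □

For affine $\varphi$, condition (a) holds automatically by Hoffman's lemma.

### 3.3 Higher Normal Cones to Sets

We now return to the qualification conditions of [3]. Call a closed set $S$ *linearly acyclic below degree $q$* at $\bar x$ if there is a $c\ge1$ such that the maps of reduced Čech cohomology
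$$\tilde H^j(S\cap B(x,ct);\mathbf k)\to\tilde H^j(S\cap B(x,t);\mathbf k),\qquad0\le j<q,$$
vanish for all $x\in S$ near $\bar x$ and all $t$ below some fixed bound.

For $q=0$ there is nothing to check. The property holds for all $q$ if $S$ is locally a Lipschitz retract. This covers convex, prox-regular and epi-Lipschitz sets.

**Theorem 3.6** *Let $G\subset X$ be closed, let $S=G\cap L$, and let $\bar x\in S$ and $q\ge0$. Assume that*
$$d(x,S)\le\kappa|y|\quad\text{for all }(x,y)\in G\text{ near }\bar x,$$
*and that $S$ is linearly acyclic below degree $q$ at $\bar x$. Then* (3.1) *holds for $F=\mathbf k_G$.*

*Proof* We may assume that $\kappa\ge1$. Put $\widehat G=\{(x,y):d(x,S)\le\kappa|y|\}$. Near $\bar x$ there is a restriction morphism $\mathbf k_{\widehat G}\to\mathbf k_G$, and it is the identity on $L$. So surjectivity in (2.1) for $\mathbf k_{\widehat G}$ implies the same for $\mathbf k_G$. The proof of Theorem 3.1 uses only this surjectivity. It is therefore enough to show that $\mathbf k_{\widehat G}$ is $q$-calm.

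In doing so we may replace balls by the cylinders $B(x,r)\times B(0,r)$. For $x\in L$ put
$$A_r=\{(x',s)\in B(x,r)\times[0,r):\ d(x',S)\le\kappa s\},\qquad S_r=A_r\cap\{s=0\}.$$
The proper map $(x,y)\mapsto(x,|y|)$ is a trivial sphere bundle outside $L$. Hence the cohomology of $\mathbf k_{\widehat G\setminus L}$ on the cylinder of radius $r$ is $H^*(A_r,S_r)\otimes H^*(\mathbb S^{m-1})$, compatibly with restriction. So it suffices to kill $H^j(A_r,S_r)$ for $j\le q$ by a fixed reduction of the radius.

If $A_t$ is empty, there is nothing to prove. Otherwise $S_{r_1}\neq\emptyset$ for $r_1=(1+\kappa)t$. Put $r_2=3cr_1$ and $r_3=4r_2$.

The set $A_{r_2}$ is contractible inside $A_{r_3}$: first raise $s$ to $2r_2$, then contract the ball. Linear acyclicity, applied at a point of $S_{r_1}$, shows that $\tilde H^{j-1}(S_{r_2})\to\tilde H^{j-1}(S_{r_1})$ is zero for $j\le q$. From the exact sequences
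$$\tilde H^{j-1}(S_r)\to H^j(A_r,S_r)\to\tilde H^j(A_r),\qquad r\ge r_1,$$
we conclude that $H^j(A_{r_3},S_{r_3})\to H^j(A_{r_1},S_{r_1})$ is zero. As $t\le r_1$ and $r_3/t$ is a constant, $\mathbf k_{\widehat G}$ is $q$-calm. □

**Corollary 3.7** *Let $q\ge0$, and let $C\subset\mathbb R^n$ be linearly acyclic below degree $q$ at $\bar x\in C$.*

**(S₁)** *Let $C=C_1\cap C_2$ with $C_1,C_2$ closed. If $d(x,C)\le\kappa\,(d(x,C_1)+d(x,C_2))$ near $\bar x$, then*
$$N_q(C,\bar x)\subset\bigcup_{q_1+q_2=q}\big(N_{q_1}(C_1,\bar x)+N_{q_2}(C_2,\bar x)\big).$$

**(S₂)** *Let $C=\varphi^{-1}(Q)$ with $Q$ closed and $\varphi$ of class $C^1$. If $d(x,C)\le\kappa\, d(\varphi(x),Q)$ near $\bar x$, then*
$$N_q(C,\bar x)\subset\nabla\varphi(\bar x)^TN_q(Q,\varphi(\bar x)).$$

*Proof* For (S₁), apply Theorem 3.6 to $C_1\times C_2$ and the diagonal. For (S₂), apply it to $\{(x,y):\varphi(x)+y\in Q\}$. Then argue as in Proposition 3.4. □

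Consider again $C_1=\{v\ge-u^2\}$ and $C_2=\{v\le0\}$. Clamping $v$ to $[-u^2,0]$ is a locally Lipschitz retraction onto the intersection, and it also gives the metric estimate. By (S₁), $N_\infty(C_1\cap C_2,0)$ lies in the vertical line.

The set $\widehat+$ consists of the limits of sums $\xi_1+\xi_2$ of covectors at points $x_1,x_2\to0$ with $|x_1-x_2||\xi_1|\to0$. Take $\xi_1=\lambda(2u,1)$ at $(u,-u^2)$ and $\xi_2=(0,b-\lambda)$ at $(u,0)$, with $2\lambda u=a$ and $\lambda\to\infty$. This produces every vector $(a,b)$.

The acyclicity assumption cannot be dropped for any $q\ge1$.

**Example 3.8** Let $\varphi(s,u)=(u,s^3)$ and $Q=\{(p_1,p_2):|p_1|\ge p_2\}$, so that $C=\{|u|\ge s^3\}$. The cone $N(Q,0)$ consists of the two rays spanned by $(\pm1,1)$. It meets $\ker\nabla\varphi(0)^T$ only at zero, so the system is metrically regular.

For a small square $V$ centered at the origin, $C\cap V$ is contractible, while $C\cap V\cap\{s>0\}$ has two components. Thus $M^1(\mathbf k_C,-s,0)\ne0$, and $(1,0)\in N_1(C,0)$. But this vector is not in the range of $\nabla\varphi(0)^T$.

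**A remark concerning complementarity constraints** Let all functions below be $C^1$, and let
$$C=\{x:\ c_l(x)\le0\ \ (l\le p),\quad f_i(x)\ge0,\ g_i(x)\ge0,\ f_i(x)g_i(x)=0\ \ (i\le r)\}.$$
Then $C=\varphi^{-1}(Q)$ with $Q=\mathbb R^p_-\times K^r$, where $K$ is the boundary of $\mathbb R^2_+$. Jongen, Rückmann and Shikhman [5] developed critical point theory on such sets under the linear independence constraint qualification. Theorem 3.5 allows degenerate constraints.

**Proposition 3.9** *Let $C$ be compact, and let $\mathbf k_Q^\varphi$ be $j$-calm at every point of $C$. This holds in particular if, for each face $\sigma$ of $\mathbb R^p_-\times\mathbb R^{2r}_+$ contained in $Q$, the system $\varphi(x)\in\sigma$ is subregular at each of its solutions.*

*Let $h$ be $C^1$, let $\alpha<\beta$, and suppose that $H^j(C\cap[h<\beta],\,C\cap[h<\alpha];\mathbf k)\ne0$. Then there is an $x\in C$ with $\alpha\le h(x)\le\beta$ and*
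$$\nabla h(x)+\sum_l\lambda_l\nabla c_l(x)=\sum_i\big(\mu_i\nabla f_i(x)+\nu_i\nabla g_i(x)\big),$$
*where*
$$\lambda_l\ge0,\qquad\lambda_lc_l(x)=\mu_if_i(x)=\nu_ig_i(x)=0,\qquad\mu_i\nu_i\ge0.$$
*Moreover, $\mu_i$ and $\nu_i$ are both negative for at most $j$ indices $i$.*

*Proof* The sufficient condition for calmness is Theorem 3.5.

Suppose that $\nabla h(x)\notin SS_j(\mathbf k_C)_x$ whenever $x\in C$ and $h(x)\in[\alpha,\beta]$. By compactness the same holds for an open interval containing $[\alpha,\beta]$. By (A), Lemma 2.2 applies to $Rh_*\mathbf k_C$ with $\Gamma=\mathbb R_-$. It shows that the given cohomology group is zero, a contradiction.

So there is an $x\in C$ with $h(x)\in[\alpha,\beta]$ and $\nabla h(x)\in SS_j(\mathbf k_C)_x$. By (3.4), $\nabla h(x)=\nabla\varphi(x)^T\eta$ for some $\eta\in SS_j(\mathbf k_Q)_{\varphi(x)}$.

Away from the origin, $SS(\mathbf k_K)$ is the conormal bundle of $K$. At the origin, consider a test function with gradient $(\mu,\nu)$ such that $\mu\nu<0$. Its strict sublevel set in $K$ is locally one open arm, so its Morse groups vanish. Hence $\mu\nu\ge0$ on $SS(\mathbf k_K)$. A covector with $\mu,\nu<0$ does not belong to $SS_0(\mathbf k_K)$. All the sign conditions now follow from (B) and (C). □

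For $j=0$ these conditions are M-stationarity. For $j\ge r$ they are C-stationarity.
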